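# Dense Kinks in Lipschitz Dynamic Programming with Indivisible Labor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite-horizon saving problem with indivisible labor, CRRA utility, a borrowing constraint, and a finite Markov chain of shocks with positive transition probabilities. We assume impatience, finite human wealth, a state in which large fortunes grow, and a nonresonance condition that excludes at most countably many discount factors. The value function is locally Lipschitz. We prove that one kink, at or above the highest wealth at which the agent works, forces kinks in every interval above an explicit wealth level, which can be zero. If every state is sufficiently rare, the first kink exists for almost every vector of work disutilities under which the agent works at some positive wealth. Without rarity, it exists for generic parameters when the disutility of work is small. Under a further nondegeneracy condition, the number of consumption jumps of size at least $\delta$ in any compact interval of high wealth lies between two positive powers of $1/\delta$.

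## 1 INTRODUCTION

Dynamic programs that combine a saving decision with a discrete choice are common in macroeconomics and labor economics. They are not concave, so the differentiability theorems of Benveniste and Scheinkman [4] and Rincón-Zapatero and Santos [17] do not apply. Morand, Reffett and Tarafdar [15] propose to treat them as Lipschitz programs, with Clarke gradients in place of derivatives. One of their applications is a finite-horizon model in which labor is zero or one, and they point out that their Lipschitz conclusion need not survive passage to the infinite horizon. This raises a basic question. Is the infinite-horizon value function of such a model smooth between isolated kinks, or is the Lipschitz theory really needed?

Existing theory limits the damage that kinks can do. In nonconcave growth models, interior optimal choices avoid them and the Euler equation holds (Amir, Mirman and Perkins [1], Askri and Le Van [2]). Clausen and Strub [7] prove this in a framework that includes discrete choices, and Hosoya [10] gives a recent envelope theorem for Clarke differentials. It is also known that kinks reproduce. Iskhakov, Jørgensen, Rust and Schjerning [11] show, in a finite-horizon retirement model, how a kink at a switch of the discrete choice creates secondary kinks at earlier dates. Numerical methods are designed around the resulting jumps ([9], [11], [18]).

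These results do not determine the kink set in the infinite horizon, and counting descendants does not settle the matter. The saving policy jumps over a neighborhood of each kink. All the kinks inside one such gap produce a single jump one period earlier, so the proliferation might stop.

The goal of this paper is to show that it does not stop when large fortunes can grow, which is the mechanism behind Pareto tails of wealth (Benhabib, Bisin and Zhu [3], Ma, Stachurski and Toda [12]). We work with CRRA utility and finitely many shocks, under the impatience, finite human wealth, growth and nonresonance conditions of Assumptions 2.1 and 2.2.

Theorem 8 gives a dichotomy. Either there is no kink at or above the highest participation threshold, or kinks are dense above an explicit wealth level. In the second case the support of the wealth distribution is nowhere dense above that level. Moreover, for a residual set of large cash holdings, the objective in Bellman's equation has infinitely many local maxima. Theorem 14 adds that, under Assumption 2.2(a), an interval of length $\ell$ in a compact range of high wealth contains a consumption jump at least as large as a fixed power of $\ell$.

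Proposition 15 gives two conditions on primitives under which the first kink exists. Corollary 16 exhibits a buffer-stock economy with a riskless bond in which kinks are dense in the whole state space. By contrast, kinks are locally finite without risk (Proposition 17). To our knowledge, density of kinks has not previously been proved for a model of this kind.

The proof uses the fact that optimal choices avoid kinks as a transport principle: the saving policy maps intervals without kinks to intervals without kinks. A monotone saving rate keeps such an interval from shrinking in relative length on its way to high wealth, where the dynamics are nearly affine. The last step is a maximal-gap argument of the kind used in circle dynamics (see Navas [16]). The covering argument of Section 4 is in the spirit of the blenders of Bonatti and Díaz [5].

## 2 THE PROGRAM AND ITS ENVELOPE

Let $Z$ be a finite set and $P$ a transition matrix on $Z$ with positive entries. Let $\beta\in(0,1)$, $\gamma>0$ and $u(c)=c^{1-\gamma}/(1-\gamma)$, with $u=\log$ if $\gamma=1$. In state $z$ the gross return is $R_z$, non-labor income is $y_z$, the wage is $w_z$ and the disutility of work is $\chi_z$. All four are positive. For wealth $k\ge0$ we consider the program
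$$V_z(k)=\max\Big\{u(c)-\chi_zl+W_z(s):\ l\in\{0,1\},\ c,s\ge0,\ c+s=R_zk+y_z+w_zl\Big\},\tag{1}$$
where $W_z=\beta\sum_{z'}P_{zz'}V_{z'}$. It is convenient to split it in two:
$$V_z(k)=\max_{l\in\{0,1\}}\{\Psi_z(R_zk+y_z+w_zl)-\chi_zl\},\qquad \Psi_z(m)=\max_{0\le s\le m}\{u(m-s)+W_z(s)\}.\tag{2}$$
We call $m$ cash, and write $\sigma_z(k)$ for the set of optimal savings in (1). A *kink* is a point of
$$K=\{k>0:\ \text{some }V_z\text{ is not differentiable at }k\}.$$

### 2.1 Assumptions

Let $r(\cdot)$ denote the spectral radius. If $r\big((\beta P_{zz'}R_{z'}^{1-\gamma})\big)<1$, then by Ma and Toda [13, Theorems 2.3 and 2.5] the system
$$\frac1{\kappa_z}=1+\Big(\beta\sum_{z'}P_{zz'}R_{z'}^{1-\gamma}\kappa_{z'}^{-\gamma}\Big)^{1/\gamma}\tag{3}$$
has a unique solution $\kappa\in(0,1)^Z$, obtained by monotone iteration from $\kappa=1$. In their concave model, $\kappa_z$ is the asymptotic propensity to consume. Put
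$$\mu_z=\frac{\kappa_z}{1-\kappa_z},\qquad q_{zz'}=\beta P_{zz'}R_{z'}^{1-\gamma}\Big(\frac{\mu_z}{\kappa_{z'}}\Big)^{\gamma},\qquad Q_{zz'}=\frac{q_{zz'}}{R_{z'}}.$$
By (3), $q$ is a stochastic matrix. The following assumption is in force throughout.

**Assumption 2.1:** *The matrices $(\beta P_{zz'}R_{z'})$, $(\beta P_{zz'}R_{z'}^{1-\gamma})$ and $Q$ have spectral radius less than one.*

The first two conditions are the usual impatience conditions. The third makes the following present values finite:
$$h=\sum_{t\ge1}Q^ty,\qquad H=\sum_{t\ge1}Q^t(y+w).$$
We shall see that the wealth of a rich agent approximately follows the affine maps
$$A_z(k)=g_zk+(1-\kappa_z)y_z-\kappa_zh_z,\qquad g_z=(1-\kappa_z)R_z.$$

**Assumption 2.2:** *There are two states, denoted $+$ and $-$, with $g_+>1>g_-$ and such that (a) the fixed points of $A_+$ and $A_-$ differ, or (b) $\log g_+/\log g_-$ is irrational.*

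The substantive requirement is $g_+>1$. A state with $g_z<1$ always exists. Indeed, by (3) the matrix $(\beta P_{zz'}R_{z'}g_{z'}^{-\gamma})$ fixes the positive vector $(\mu_z^{-\gamma})$, so it cannot be dominated by $(\beta P_{zz'}R_{z'})$. The iteration of (3) also shows that each $g_z$ is strictly increasing in $\beta$. Hence (b) fails for at most countably many $\beta$.

Under Assumption 2.2, define
$$\bar k=\min_{z:\,g_z>1}\ \max\Big\{0,\ \frac{\kappa_zH_z-(1-\kappa_z)y_z}{g_z-1}\Big\},\tag{4}$$
and let $\bar z$ be a state attaining the minimum. Neither assumption, nor $\bar k$, involves $\chi$.

### 2.2 Consequences of Assumption 2.1

**Definition 1** *A function $F:(0,\infty)\to\mathbb R$ is $u$-convex if it is a convex function of $u$.*

Such a function is locally Lipschitz and differentiable off a countable set. Its one-sided derivatives have the continuity properties familiar from convex functions, and
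$$x^\gamma F'_-(x)\le x^\gamma F'_+(x)\le \tilde x^\gamma F'_-(\tilde x)\qquad(x<\tilde x).\tag{5}$$

**Lemma 2** *Equation (1) has a unique continuous solution of at most linear growth, and it is the limit of the finite-horizon value functions. The functions $V_z$, $W_z$ and $\Psi_z$ are increasing and $u$-convex. If consumption $c$ is optimal at cash $m>0$, then*
$$\kappa_zm\le c\le\kappa_z(m+H_z),\qquad \Psi'_{z-}(m)\le u'(c)\le\Psi'_{z+}(m).\tag{6}$$

**Proof.** See the Appendix. ■

In particular, the optimal choice correspondences are locally bounded and have closed graphs. Since $P$ is positive and derivatives can only jump upward, $K$ is also the set of points of $(0,\infty)$ at which any given $W_z$ is not differentiable.

Parts (i) and (ii) of the next lemma are versions of the results in [1], [2] and [7].

**Lemma 3** *(i) For $k>0$, the Clarke gradient is $\partial V_z(k)=co\{R_zu'(c): c\text{ optimal at }(k,z)\}$.*

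*(ii) If $(c,s)$ is optimal at cash $m$ in state $z$ and $s>0$, then $s\notin K$ and*
$$u'(c)=W_z'(s)=\beta\sum_{z'}P_{zz'}R_{z'}u'(c_{z'}),\tag{7}$$
*where $c_{z'}$ is the optimal consumption at $(s,z')$.*

*(iii) If $s_1,s_2$ are optimal at cash levels $m_1<m_2$ in the same state, then $s_1/m_1\le s_2/m_2$.*

**Proof.** (i) Holding an optimal $(l,s)$ fixed gives a smooth function of $k$ that touches $V_z$ from below. Hence $R_zu'(c)\in[V'_{z-}(k),V'_{z+}(k)]=\partial V_z(k)$. Each endpoint is a limit of derivatives $V_z'(k_n)=R_zu'(c_n)$ with $k_n\to k$, and limits of optimal choices are optimal.

(ii) At an interior maximum, $W'_{z-}(s)\ge u'(c)\ge W'_{z+}(s)$. By (5) both inequalities are equalities. Now apply (i).

(iii) By (5) and (6), $m_1^\gamma u'(c_1)\le m_2^\gamma u'(c_2)$. Thus $c_1/m_1\ge c_2/m_2$. ■

Integrating (6) bounds the gain from working:
$$w_zu'\big(\kappa_z(m+w_z+H_z)\big)\le\Psi_z(m+w_z)-\Psi_z(m)\le w_zu'(\kappa_zm).\tag{8}$$
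Hence the *highest participation threshold*
$$k^*=\sup\{k\ge0:\ l=1\text{ is optimal at }(k,z)\text{ for some }z\}$$
is finite. We put $k^*=0$ if the set is empty. We do not assume that labor supply is monotone below $k^*$.

To an optimal choice at cash $m$ in state $z$ we attach the number $\xi=c/\kappa_z-m$. By (6) it lies in $[0,H_z]$.

**Lemma 4** *Consider an optimal choice in state $z$ with saving $s\ge1$, and let $l_{z'},\xi_{z'}$ belong to any optimal choice at $(s,z')$. Then*
$$\xi=\sum_{z'}Q_{zz'}(y_{z'}+w_{z'}l_{z'}+\xi_{z'})+O(1/s),\tag{9}$$
*with a constant independent of $\chi$. Moreover, $\sup_{s\in\sigma_z(k)}|s-A_z(k)|\to0$ as $k\to\infty$.*

**Proof.** We have $c_{z'}=\kappa_{z'}R_{z'}(s+\eta_{z'})$, where $\eta_{z'}=(y_{z'}+w_{z'}l_{z'}+\xi_{z'})/R_{z'}$ is nonnegative and bounded independently of $\chi$. By (7),
$$c=\mu_z\Big(\sum_{z'}q_{zz'}(s+\eta_{z'})^{-\gamma}\Big)^{-1/\gamma}=\mu_z\Big(s+\sum_{z'}q_{zz'}\eta_{z'}+O(1/s)\Big).$$
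Since $\xi=c/\mu_z-s$, this is (9).

As $m\to\infty$, (6) gives $s\to\infty$, so eventually every $l_{z'}$ is zero. Let $e_z$ be the upper limit of $|\xi-h_z|$ over optimal choices as $m\to\infty$. From (9) and $h=Q(y+h)$ we get $e\le Qe$, so $e=0$. The last claim follows from $s=(1-\kappa_z)m-\kappa_z\xi$. ■

## 3 DENSITY OF THE KINKS OF THE VALUE FUNCTION

### 3.1 Main Result

Call a nonempty open interval in $(0,\infty)$ *smooth* if it is disjoint from $K$. We first show that the policy transports smooth intervals, and then that it can carry them to infinity with a bounded loss of relative length.

**Lemma 5** *Let $V_z$ be differentiable on an open interval $I$, and suppose that all optimal savings on $I$ in state $z$ are positive. Then $\sigma_z(I)$ contains a smooth interval. If $I\subset(k^*,\infty)$, then $\sigma_z$ is single-valued, continuous and strictly increasing on $I$, and $\sigma_z(I)$ is itself a smooth interval.*

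**Proof.** By Lemma 3(i), optimal consumption $c(k)$ is unique on $I$, hence continuous. The set where $l=1$ is not optimal is open, so one value of $l$ is optimal throughout some open subinterval $I'$. If $I\subset(k^*,\infty)$, we take $I'=I$, where only $l=0$ is optimal.

On $I'$, the function $R_zk+y_z+w_zl-c(k)$ is a continuous selection from $\sigma_z$. It is strictly increasing by Lemma 3(iii), and its values avoid $K$ by Lemma 3(ii). ■

Suppose Assumption 2.2 holds, and write $g=g_{\bar z}>1$ and $\hat k=\max\{\bar k,k^*\}$. By (4) and (6),
$$s-\bar k\ge g\,(k-\bar k)\qquad\text{for all }k>\bar k,\ s\in\sigma_{\bar z}(k).\tag{10}$$

**Lemma 6** *Under Assumption 2.2, let $\hat k<a_0<b_0$, $a_{n+1}\in\sigma_{\bar z}(a_n)$ and $b_{n+1}\in\sigma_{\bar z}(b_n)$. Then $a_n-\bar k\ge g^n(a_0-\bar k)$ and*
$$\frac{b_n}{a_n}-1\ge\eta\Big(\frac{b_0}{a_0}-1\Big)\quad\text{for all }n,$$
*where $\eta>0$ depends only on the primitives and on a positive lower bound for $a_0-\bar k$.*

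**Proof.** The first claim is (10). In particular, nobody works along either sequence. Lemma 3(iii) gives, inductively,
$$\frac{b_{n+1}}{a_{n+1}}-1\ge\frac{R_{\bar z}b_n+y_{\bar z}}{R_{\bar z}a_n+y_{\bar z}}-1=\Big(\frac{b_n}{a_n}-1\Big)\Big(1+\frac{y_{\bar z}}{R_{\bar z}a_n}\Big)^{-1}.$$
The product of the last factors is bounded away from zero, because $a_n$ grows geometrically. ■

The first kink enters through the condition
$$K\cap[k^*,\infty)\neq\emptyset.\tag{J}$$
It holds, for instance, if consumption jumps at $k^*>0$. Section 5.1 derives it from conditions on the primitives.

**Lemma 7** *If (J) holds, then $K$ is unbounded.*

**Proof.** Suppose $b=\sup K<\infty$. Then $b\ge k^*$ and $b>0$. On $(b,\infty)$ nobody works and consumption is unique. So each $\sigma_z$ is a continuous function there, and it tends to infinity.

If $\sigma_z(k)<b$ for some $k>b$, then the range of $\sigma_z$ contains $(\sigma_z(k),\infty)$, and hence a point of $K$. This contradicts Lemma 3(ii). Thus $\sigma_z\ge b$ on $(b,\infty)$. Being strictly increasing by Lemma 3(iii), $\sigma_z$ maps $(b,\infty)$ into itself.

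Let $v_z$ be the supremum of $u'(c)$ over optimal choices at $(k,z)$ with $k>b$. It is positive, and finite by (6). Equation (7) gives $v_z\le\beta\sum_{z'}P_{zz'}R_{z'}v_{z'}$ for every $z$, which contradicts Assumption 2.1. ■

Let $O_z=\{k>0:\sigma_z(k)\subset(\bar k,\infty)\}$. This set is open and contains all large $k$.

**Theorem 8** *Under Assumptions 2.1 and 2.2, exactly one of the following holds.*

*(i) There is no kink in $[k^*,\infty)$.*

*(ii) $K$ is dense in $(\bar k,\infty)$, and for every $z$ the points of nondifferentiability of $V_z$ are dense in $O_z$.*

**Proof.** The two cases are exclusive. Assume (J), and suppose that $(\bar k,\infty)$ contains a smooth interval. We may take its left endpoint to exceed $\bar k$.

First, we produce long maximal smooth intervals. By (10), finitely many applications of Lemma 5 in state $\bar z$ give a bounded smooth interval whose closure lies in $(\hat k,\infty)$. Choose $a_0<b_0$ in it. By Lemmas 5 and 6, the successive images $(a_n,b_n)$ under $\sigma_{\bar z}$ are smooth, $a_n\to\infty$, and $b_n/a_n\ge1+\varepsilon$ for a fixed $\varepsilon>0$.

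Let $I_n=(a_n^\circ,b_n^\circ)$ be the maximal smooth interval containing $(a_n,b_n)$. Since $K$ is unbounded by Lemma 7,
$$b_n^\circ<\infty,\qquad a_n^\circ\to\infty,\qquad b_n^\circ\ge(1+\varepsilon)a_n^\circ.\tag{11}$$

Second, we find a finite composition $A(k)=Gk+t$ of the maps $A_+$ and $A_-$ such that
$$1<G<1+\varepsilon,\qquad\text{or}\qquad G=1\text{ and }t\ne0.\tag{12}$$
If $\log g_+/\log g_-$ is irrational, the numbers $g_+^ig_-^j$ with $i,j\ge1$ are dense in $(0,\infty)$, and the first case can be arranged. Otherwise $g_+^ig_-^j=1$ for some $i,j\ge1$, and Assumption 2.2(a) holds. Then $A_+^i\circ A_-^j$ is a translation. It is not the identity, because $A_+^i$ and $A_-^{-j}$ have different fixed points.

Third, we apply the corresponding sequence of policies to $I_n$. For large $n$, all the intermediate images lie above $k^*$. By Lemmas 4 and 5, the final image is a smooth interval
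$$I_n'=\big(Ga_n^\circ+t+o(1),\ Gb_n^\circ+t+o(1)\big).$$
In the first case of (12), (11) shows that for large $n$ the left endpoint of $I_n'$ lies in $I_n$ and its right endpoint exceeds $b_n^\circ$. In the second case, the length of $I_n$ tends to infinity while both endpoints move by $t+o(1)$.

In either case $I_n\cup I_n'$ is a smooth interval strictly larger than $I_n$, which contradicts maximality. So $K$ is dense in $(\bar k,\infty)$.

Finally, if $V_z$ were differentiable on an open interval in $O_z$, Lemma 5 would give a smooth interval in $(\bar k,\infty)$. ■

### 3.2 Consequences

**Corollary 9** *Suppose Assumptions 2.1 and 2.2 and condition (J) hold. On every open interval in $O_z$, the function $V_z$ fails to be concave, and every optimal consumption function has a downward jump. The set $S$ of all optimal savings is closed, and is nowhere dense in $(\bar k,\infty)$. It contains the support of the wealth distribution at each date after the first, and the support of every stationary wealth distribution.*

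**Proof.** At a kink $k$ of $V_z$ we have $V'_{z-}(k)<V'_{z+}(k)$. By Lemma 3(i), these are the left and right limits of $R_zu'(c)$ along any optimal selection. This proves the first statement.

The set $S$ is closed because each $\sigma_z$ has a closed graph and tends to infinity. It misses $K$ by Lemma 3(ii), so it is nowhere dense in $(\bar k,\infty)$. Wealth after one period lies in $S$. ■

The Euler equation remains necessary, but it is far from sufficient.

**Corollary 10** *Under the same hypotheses, let $M_z$ be the open set of cash levels at which all optimal savings in state $z$ exceed $\bar k$. For every $m$ in a dense $G_\delta$ subset of $M_z$, the function $s\mapsto u(m-s)+W_z(s)$ has infinitely many interior local maxima. Each of them satisfies (7).*

**Proof.** Enumerate $K$ as $s_1,s_2,\dots$ and let
$$U_i=\{m>s_i:\ W'_{z-}(s_i)<u'(m-s_i)<W'_{z+}(s_i)\}.$$
This is a nonempty open interval. For $m\in U_i$, the point $s_i$ is a strict local minimum of the objective.

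Let $m\in M_z$ have optimal saving $s$. By Theorem 8, distinct kinks converge to $s$. The one-sided derivatives of $W_z$ at these kinks converge to $W_z'(s)=u'(m-s)$, so the corresponding intervals $U_i$ shrink to $m$. Hence $M_z\cap\bigcup_{i\ge n}U_i$ is open and dense in $M_z$ for every $n$.

By Baire's theorem, the intersection of these sets is a dense $G_\delta$. At each of its points the objective has infinitely many strict local minima. Between any two of them lies a local maximum, and the proof of Lemma 3(ii) applies to it. ■

## 4 SIZE OF THE KINKS

Density leaves open the possibility that only very few kinks exceed a given size. In this section we show that their number grows like a power. We measure a kink by
$$j(k)=k^\gamma\max_z\big(V'_{z+}(k)-V'_{z-}(k)\big).$$
The first lemma shows that a kink loses at most a fixed factor when it is passed back one period.

**Lemma 11** *Fix $z$ and $k_0>k^*$ with $\min\sigma_z(k_0)>0$. There is $\theta>0$ with the following property. Let $k_0\le a<b$, $a'\in\sigma_z(a)$, $b'\in\sigma_z(b)$ and $s\in K\cap[a',b']$. Then some $k\in[a,b]$ has optimal choices $(c_1,s_1)$ and $(c_2,s_2)$ in state $z$ with $s_1<s<s_2$ and*
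$$j(k)\ge R_zk^\gamma\big(u'(c_2)-u'(c_1)\big)\ge\theta\,j(s).$$

**Proof.** The sets $\{k:\min\sigma_z(k)\le s\}$ and $\{k:\max\sigma_z(k)\ge s\}$ are closed, cover $[a,b]$, and contain $a$ and $b$ respectively. They therefore meet at some $k\in[a,b]$. Since $s$ is never optimal, there are optimal savings $s_1<s<s_2$ at $k$. The first inequality is Lemma 3(i).

Put $m=R_zk+y_z$ and $x_i=s_i/c_i$. By (6) and Lemma 3(iii), the $x_i$ lie in a compact subset of $(0,\infty)$ that depends only on $k_0$ and $z$. By (7) and (5),
$$x_2^\gamma-x_1^\gamma=s_2^\gamma W_z'(s_2)-s_1^\gamma W_z'(s_1)\ge s^\gamma\big(W'_{z+}(s)-W'_{z-}(s)\big)\ge\beta\,\big(\min_{z'}P_{zz'}\big)\,j(s).$$
On that compact set,
$$m^\gamma\big(u'(c_2)-u'(c_1)\big)=(1+x_2)^\gamma-(1+x_1)^\gamma$$
is at least a fixed positive multiple of $x_2^\gamma-x_1^\gamma$. Finally, $k/m\ge k_0/(R_zk_0+y_z)$. ■

Write $B_\pm=A_\pm^{-1}$. Under Assumption 2.2(a) these maps do not commute. Reordering the shocks then produces many translates of one expanding map.

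**Lemma 12** *Under Assumption 2.2(a), there are $D>0$, $\lambda\ge2$ and $t_0<\dots<t_N$ such that each map $x\mapsto\lambda x+t_i$ is a finite composition of $B_+$ and $B_-$, and*
$$t_{i+1}-t_i\le D,\qquad t_N-t_0\ge2\lambda D.$$

**Proof.** The maps $Y=B_+\circ B_-$ and $Y'=B_-\circ B_+$ differ by a constant $\tau$. It is nonzero because the fixed points of $B_+$ and $B_-$ differ. Let $\Lambda=2\max\{g_+,1/g_-\}$ and $D=\Lambda|\tau|$, and take an integer $N\ge\Lambda^2$.

Any positive number can be brought into $[2,\Lambda]$ by multiplying it by a nonnegative integer power of $1/g_+$ or of $1/g_-$. We can therefore choose successively powers $X_1,\dots,X_{N+1}$ of $B_+$ or $B_-$ such that, in
$$X_1\circ Y\circ X_2\circ Y\circ\dots\circ X_N\circ Y\circ X_{N+1},$$
every initial segment ending with some $X_i$ has slope in $[2,\Lambda]$. Let $\lambda\in[2,\Lambda]$ be the slope of the whole composition.

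Now replace the $N$ copies of $Y$ by $Y'$, one at a time. The slope does not change. Each replacement moves the constant term in the same direction, by an amount between $2|\tau|$ and $D$. The total movement is at least $2\Lambda^2|\tau|\ge2\lambda D$. ■

**Lemma 13** *Under Assumptions 2.1 and 2.2(a) and condition (J), there are $D,L,\delta_0,p>0$ such that every $x\ge L$ lies within distance $D$ of a kink $k$ with $j(k)\ge\delta_0(x/L)^{-p}$.*

**Proof.** Apply Lemma 11 in state $+$ or $-$, with $a=k_0$ fixed and $b$ large. Together with Lemma 4, it shows that every large kink $s$ yields a kink $k=B_\pm(s)+o(1)$ with $j(k)\ge\theta j(s)$, where the error tends to zero as $s\to\infty$.

Iterate this along the finitely many compositions of Lemma 12. We obtain $L>\bar k+D$ and $\theta_1\in(0,1)$ such that, for every kink $s\ge L-D$ and every $i$, there is a kink $k$ with
$$|k-(\lambda s+t_i)|\le D/2,\qquad j(k)\ge\theta_1j(s).\tag{13}$$
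Put $\bar t=(t_0+t_N)/2$ and $\phi(x)=(x-\bar t)/\lambda$. Enlarge $L$ so that $x/(2\lambda)\le\phi(x)\le2x/3$ for $x\ge L$.

Say that $x$ is $\delta$-covered if it lies within $D$ of a kink of size at least $\delta$. By Theorem 8 and compactness, all points of $[L,2\lambda L]$ are $\delta_0$-covered for some $\delta_0>0$.

Let $x>2\lambda L$, so that $\phi(x)\in[L,2x/3]$. Suppose $\phi(x)$ is $\delta$-covered by the kink $s$. Then $|x-\lambda s-\bar t|\le\lambda D$, so $x-\lambda s\in[t_0,t_N]$. Hence $|\lambda s+t_i-x|\le D/2$ for some $i$, and by (13), $x$ is $\theta_1\delta$-covered.

At most $\log(x/L)/\log(3/2)$ iterations of $\phi$ bring $x$ into $[L,2\lambda L]$. The lemma follows with $p=\log(1/\theta_1)/\log(3/2)$. ■

**Theorem 14** *Suppose Assumptions 2.1 and 2.2(a) and condition (J) hold. Fix $z$ and a nondegenerate compact interval $I\subset(k^*,\infty)$ with $\sigma_z(I)\subset(\hat k,\infty)$. There are $C,\nu>0$ such that every subinterval of $I$ of length $\ell$ contains a point at which two optimal consumption levels in state $z$ differ by at least $\ell^\nu/C$.*

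*Moreover, let $\mathcal N(\delta)$ be the number of points of $I$ at which two such levels differ by at least $\delta$. For some $C'>0$ and all small $\delta>0$,*
$$\delta^{-1/\nu}/C'\le\mathcal N(\delta)\le C'/\delta.$$

**Proof.** It is enough to treat closed subintervals $[a,b]$ of small length $\ell$. Below, $C_1,C_2,\dots$ are positive constants independent of $[a,b]$.

Choose $a_0\in\sigma_z(a)$ and $b_0\in\sigma_z(b)$. They lie in the compact set $\sigma_z(I)\subset(\hat k,\infty)$, and Lemma 3(iii) gives $b_0/a_0-1\ge\ell/C_1$. Continue in state $\bar z$ as in Lemma 6. Then $a_n\ge g^n/C_2$ and $b_n-a_n\ge g^n\ell/C_2$. So there is $n\le C_3\log(1/\ell)$ with $a_n\ge L$ and $b_n-a_n\ge2D$. The budget constraint gives $b_n\le C_4^{\,n+1}$.

Lemma 13, applied at the midpoint of $[a_n,b_n]$, gives a kink in this interval of size at least $\ell^{C_5}$. Pass it back by Lemma 11, first $n$ times in state $\bar z$ with $k_0=\min\sigma_z(I)$, and then once in state $z$ with $k_0=\min I$. Each step loses at most a fixed factor.

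We obtain $k\in[a,b]$ and optimal consumption levels with $u'(c_2)-u'(c_1)\ge\ell^{C_6}$. By (6), both levels lie in a fixed compact subset of $(0,\infty)$, on which $u'$ is Lipschitz. This proves the first claim.

The lower bound on $\mathcal N(\delta)$ follows by taking disjoint subintervals of length $(C\delta)^{1/\nu}$. For the upper bound, jumps of consumption on $I$ equal jumps of saving, and saving is monotone and bounded on $I$. ■

Every compact interval of sufficiently high wealth satisfies the conditions on $I$. On such an interval, a function that approximates optimal consumption uniformly within $\delta$ must have at least a constant multiple of $\delta^{-1/\nu}$ discontinuities.

## 5 APPLICATIONS AND EXTENSIONS

### 5.1 Existence of the first kink

Condition (J) needs proof. An agent who is indifferent about working today might offset that choice by future work, and consume the same amount either way. We give two conditions that rule this out. Let
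$$n_z=\sum_{t\ge1}\beta^t(P^t)_{zz}$$
be the discounted number of returns to $z$. With i.i.d. shocks, $n_z<1$ means that $z$ has probability less than $(1-\beta)/\beta$.

Since $c\le m$, (6) gives $\Psi'_z\ge u'$ almost everywhere. So $k^*>0$ whenever $\chi_z<u(y_z+w_z)-u(y_z)$ for some $z$.

**Proposition 15** *Let Assumption 2.1 hold.*

*(i) If $n_z<1$ for every $z$, then for Lebesgue almost every $\chi\in(0,\infty)^Z$, either $k^*=0$ or $k^*\in K$.*

*(ii) Suppose that, for every $t\ge1$ and all states $z_0,\dots,z_t$,*
$$\frac{\mu_{z_t}}{\mu_{z_0}}\,g_{z_1}\cdots g_{z_t}\neq\Big(\frac{w_{z_t}\chi_{z_0}}{w_{z_0}\chi_{z_t}}\Big)^{1/\gamma}.\tag{14}$$
*Then $k^*\in K$ in the program with disutilities $\varepsilon\chi$, for all sufficiently small $\varepsilon>0$.*

Part (ii) allows persistent shocks and a disutility that is the same in all states. For given $\chi$, (14) holds for almost every admissible $(\beta,w)$. Indeed, a sequence with $z_t\ne z_0$ excludes a hyperplane of wages, and a sequence with $z_t=z_0$ excludes at most one value of $\beta$.

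**Proof.** Suppose $k^*>0$ and $k^*\notin K$. In some state $z$, both labor choices are optimal at $k^*$. Put $m=R_zk^*+y_z$. The two functions in the first maximum of (2) touch $V_z$ from below at $k^*$. By (5) they are both differentiable there, with the same derivative. Thus
$$\Psi_z(m+w_z)-\Psi_z(m)=\chi_z,\qquad\Psi_z'(m+w_z)=\Psi_z'(m).\tag{15}$$

(i) Fix $z$ and all coordinates of $\chi$ except $x=\chi_z$. Induction on the horizon gives, for $x<x'$,
$$0\le\Psi_z(m;x)-\Psi_z(m;x')\le n_z(x'-x).$$
Hence $\Delta(m,x)=\Psi_z(m+w_z;x)-\Psi_z(m;x)-x$ decreases in $x$ at rate at least $1-n_z$. For each $m$ it has at most one zero, which we call $X(m)$. If (15) holds at $(m,x)$, then as $m'\to m$ in the domain of $X$,
$$(1-n_z)\,|X(m')-X(m)|\le|\Delta(m',x)|=o(|m'-m|).$$

Let $E$ be the set of such points $m$ in a bounded interval $(0,M]$. For $\varepsilon>0$, let $E_i$ be the set of $m\in E$ such that $|X(m')-X(m)|\le\varepsilon|m'-m|$ for all $m'\in E$ with $|m'-m|\le1/i$. Partitioning $(0,M]$ into short intervals shows that $X(E_i)$ has outer measure at most $\varepsilon M$. The sets $E_i$ increase to $E$ and $\varepsilon$ is arbitrary, so $X(E)$ is null.

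The set of $\chi$ for which (15) has a solution $m$ is the projection of a Borel set, hence Lebesgue measurable. By Fubini's theorem it is null. Take the union over $z$.

(ii) For small $\varepsilon$ we have $k^*>0$. Suppose that (15), with $\varepsilon\chi$ in place of $\chi$, holds in a fixed state $z_0$ along a sequence $\varepsilon\to0$. Put $\hat c_z=(w_z/(\varepsilon\chi_z))^{1/\gamma}$. By (8), when cash before wages is $x$, working is strictly optimal if $\kappa_z(x+w_z+H_z)<\hat c_z$, and not working is strictly optimal if $\kappa_zx>\hat c_z$. In particular $\kappa_{z_0}m=\hat c_{z_0}+O(1)$.

Follow two optimal plans, one starting from cash $m$ and one from cash $m+w_{z_0}$. Fix shocks $z_1,\dots,z_t$, and let $\Gamma$ be the left side of (14). By (6), savings along both plans tend to infinity as $\varepsilon\to0$, and under both plans cash before wages at date $t$ satisfies
$$\kappa_{z_t}x_t=\Gamma\hat c_{z_0}+O(1).$$
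By (14), $\Gamma\hat c_{z_0}-\hat c_{z_t}$ is a nonzero multiple of $\varepsilon^{-1/\gamma}$. So, for fixed $T$ and small $\varepsilon$, the two plans make the same labor choice after every history of length $1,\dots,T$.

Let $\xi$ and $\tilde\xi$ belong to the two initial choices. Iterating (9) $T$ times gives
$$\limsup_{\varepsilon\to0}|\xi-\tilde\xi|\le(Q^TH)_{z_0}.$$
The right side tends to zero as $T\to\infty$. But by (15) and (6), initial consumption is the same under both plans, so $\xi-\tilde\xi=w_{z_0}$. This is a contradiction. ■

### 5.2 Application: Buffer-stock saving with a riskless bond

Risky returns are not needed. Consider the model of Deaton [8] and Carroll [6], with logarithmic utility and indivisible labor. The bond pays a constant gross return $R$. Permanent income is multiplied each period by a shock $\psi_z$, and non-labor income and the wage are $y_z$ and $w_z$ times permanent income. The states are i.i.d.

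Dividing consumption and saving by current permanent income gives program (1) with $R_z=R/\psi_z$, up to an additive term that does not depend on choices. Here $\kappa_z=1-\beta$, $q=P$ and $g_z=\beta R/\psi_z$. Assumption 2.1 and the growth condition read
$$\beta R\,\mathbb E[1/\psi]<1,\qquad\mathbb E[\psi]<R,\qquad\min_z\psi_z<\beta R.$$

**Corollary 16** *Let $\beta=0.96$ and $R=1.03$. Let there be 26 equally likely states, thirteen with $\psi=0.9$ and thirteen with $\psi=1.1$. Suppose that $y_z\ge1.4\,\mathbb E[\psi(y+w)]$ in one state with $\psi_z=0.9$. Then, for almost every $\chi$ under which the agent works at some positive wealth, the expected value function has a kink in every open subinterval of $(0,\infty)$.*

**Proof.** We have $\beta R\,\mathbb E[1/\psi]=0.9888/0.99<1$ and $\mathbb E[\psi]=1<R$. The growth factors are $g_+=9888/9000$ and $g_-=9888/11000$. The prime 11 occurs only in the denominator of $g_-$, so Assumption 2.2(b) holds. Also $n_z=24/26<1$.

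Finally, $\kappa_zH_z=\frac43\,\mathbb E[\psi(y+w)]$ and $0.96\times1.4>\frac43$, so $\bar k=0$ by (4). Apply Proposition 15(i) and Theorem 8. ■

The windfall state serves only to make $\bar k=0$. Without it, the conclusion holds above the level (4).

### 5.3 The program without risk

**Proposition 17** *If $Z$ has one element and Assumption 2.1 holds, then $V$ is piecewise analytic on each interval $[0,N]$. In particular, $K$ is locally finite.*

**Proof.** Along an optimal path from $k\le N$ we have $c_0\le RN+y+w$ and $c_t\ge\kappa y$. While saving is positive, (7) gives $c_{t+1}=(\beta R)^{1/\gamma}c_t$, and $\beta R<1$. So the first date $T$ with zero saving is bounded in terms of $N$.

Given $T$ and $l_0,\dots,l_T$, the Euler equation and the budget
$$\sum_{t\le T}R^{-t}c_t=Rk+\sum_{t\le T}R^{-t}(y+wl_t)$$
make each $c_t$ a positive affine function of $k$. Hence
$$V(k)=\sum_{t\le T}\beta^t\big(u(c_t)-\chi l_t\big)+\beta^{T+1}V(0)$$
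agrees at each point with one of finitely many functions analytic near $[0,N]$. Two distinct such functions agree at finitely many points of $[0,N]$, and $V$ is continuous. ■

Two questions remain open. We do not know whether (J) can fail, under our assumptions, for exceptional parameters with $k^*>0$. Our argument also does not cover stochastic models with $g_z\le1$ in every state, such as those with a riskless bond and stationary bounded wages.

## 6 APPENDIX: PROOF OF LEMMA 2

*Existence.* Let $e>0$ be a Perron vector of $(\beta P_{zz'}R_{z'})$, with eigenvalue $\rho<1$. Choose $\rho'\in(\max\{\rho,\beta\},1)$ and put $\omega_z(k)=e_zR_zk+C$. If $C$ is large, every feasible saving $s$ satisfies
$$\beta\sum_{z'}P_{zz'}\omega_{z'}(s)=\rho e_zs+\beta C\le\rho'\omega_z(k).$$
The utility $u$ is bounded above by an affine function, and consuming all cash without working yields at least $u(y_z)$. So the Bellman operator preserves the space of continuous functions with $\sup|V_z(k)|/\omega_z(k)<\infty$, and it is a contraction there. Its iterates converge locally uniformly to the unique fixed point, from any starting point in this space.

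*An invariant class.* Let $\mathcal C$ be the class of families $(\Psi_z)$ of $u$-convex functions with
$$u'\big(\kappa_z(m+H_z)\big)\le\Psi'_{z\pm}(m)\le u'(\kappa_zm).\tag{16}$$
It contains $\Psi_z=\kappa_z^{-\gamma}u$ and is closed under finite pointwise limits. Given $\Psi\in\mathcal C$, define $V$ by the first formula in (2), then $W$, and then $\tilde\Psi$ by the second formula in (2). We show that $\tilde\Psi\in\mathcal C$.

For $a\ge0$, the function $u(R_zk+a)$ is $u$-convex in $k$, because $k^\gamma(R_zk+a)^{-\gamma}$ is nondecreasing. Since $\Psi_z$ is an increasing convex function of $u$, it follows that $V_z$ and $W_z$ are increasing and $u$-convex. Next,
$$\tilde\Psi_z(m)=\sup_{0\le\alpha<1}\{u((1-\alpha)m)+W_z(\alpha m)\}.$$
For $\alpha>0$, $u(\alpha m)$ is an affine function of $u(m)$. So each function in this supremum is $u$-convex, and so is $\tilde\Psi_z$.

By (16),
$$R_zu'\big(\kappa_z(R_zk+y_z+w_z+H_z)\big)\le V'_{z\pm}(k)\le R_zu'(\kappa_zR_zk).$$
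Average these bounds, and use Jensen's inequality and $H=Q(y+w+H)$. This gives
$$u'(\mu_zs)\ge W'_{z\pm}(s)\ge\mu_z^{-\gamma}\sum_{z'}q_{zz'}\Big(s+\frac{y_{z'}+w_{z'}+H_{z'}}{R_{z'}}\Big)^{-\gamma}\ge u'\big(\mu_z(s+H_z)\big).$$

Let $(c,s)$ attain $\tilde\Psi_z(m)$. Then $c>0$, because $u'(0+)=\infty$. A small increase in saving is not profitable, so $c\le\mu_z(s+H_z)$, that is, $c\le\kappa_z(m+H_z)$. If $s>0$, a small decrease is not profitable either, so $c\ge\mu_zs$, that is, $c\ge\kappa_zm$. If $s=0$, then $c=m\ge\kappa_zm$.

As in Milgrom and Segal [14], the function $m'\mapsto u(m'-s)+W_z(s)$ touches $\tilde\Psi_z$ from below at $m$. Hence $\tilde\Psi'_{z-}(m)\le u'(c)\le\tilde\Psi'_{z+}(m)$. This gives (16) for $\tilde\Psi_z$ at points of differentiability, and then everywhere by taking one-sided limits. Thus $\tilde\Psi\in\mathcal C$.

*Conclusion.* Start the iteration from the function $V$ associated with $\Psi_z=\kappa_z^{-\gamma}u$. In the limit, the family $\Psi$ associated with the fixed point lies in $\mathcal C$. Applying the preceding argument to it, with $\tilde\Psi=\Psi$, gives all the remaining assertions. ■
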